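# HOW MUCH IMITATION REMOVES A COORDINATION TRAP? ON THRESHOLDS IN PRIVILEGED MULTI-AGENT DISTILLATION

Claude

*Autonomous unpublished manuscript*

## Abstract

How strongly must decentralized agents imitate a privileged teacher before their training objective has no spurious local maxima? We answer this for one-step cooperative games with $n$ agents, at most $K$ actions each, arbitrary private observations, and rewards in $[0,1]$. For team return minus a Jensen–Shannon divergence (JSD) penalty, the worst-case imitation coefficient is $\Theta(K\log(nK)/\log K)$, even with an optimal teacher. Above this scale, an independent learning rule reaches the global optimum at a geometric rate that does not depend on the game. Below it, spurious maxima exist and approximating the optimal value is NP-hard. When all agents must guess a hidden bit, the threshold is $(2/e+o(1))\log_2 n$, with or without discrepancy weighting. For forward KL, a coefficient of one makes the objective concave in the logits for every team and action set, and no smaller constant suffices. A discrepancy gate of strength $\alpha$ raises this constant to exactly $e^\alpha$.

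## 1 Introduction

A cooperative team can settle on a convention that no member benefits from leaving. A privileged teacher offers a way out, because its targets pull on all agents at once. Weak imitation leaves the local maxima of team return in place. Very strong imitation removes them, but leaves reward little influence on the policy.

Anonymous (2026) study this setting with an additive JSD loss and a gate that favors locally reproducible targets. In their two-agent game, a valley in return separates the students from the better convention. They compare gated and constant weighting after one update and at the limit of pure imitation. Training, however, optimizes return and imitation together. How large must the imitation coefficient be for the valley to disappear from that objective?

We find that no fixed JSD coefficient is enough, and we determine the rate at which it must grow. The cause is the treatment of rare actions. Relative to its pull, JSD resists changes to a small probability $\epsilon$ only with strength about $1/\log(1/\epsilon)$. In a team of $n$ agents, probabilities of order $1/n$ already decide whether coordination succeeds. Forward KL has no such logarithmic weakness.

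The contributions are:

- Matching bounds on the JSD threshold for all team and action-set sizes, a convergent independent learning rule, and the exact leading constant for guessing games (Section 3).
- The exact size-independent threshold for forward KL, including the cost of the gate (Section 4).
- Hardness of approximation below these thresholds, despite an optimal teacher and an exact auxiliary (Section 5).

## 2 Imitation strength and coordination traps

A game draws a state $X$ from a finite set. Each of $n\ge2$ agents sees a function $H_i$ of $X$ and independently chooses one of at most $K$ actions, where $K\ge2$. The team receives $r(X,a)\in[0,1]$. We write $R(\pi)$ for the expected reward of the tabular policies $\pi_i(\cdot\mid H_i)$. A teacher supplies targets $T_i(\cdot\mid X)$. It is *optimal* if it is deterministic and its joint action maximizes reward in every state. Logarithms are natural unless a base is shown.

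### 2.1 The objective and the gate

For a divergence $D$, coefficient $\lambda>0$, and fixed weights $w_i(X)\ge0$, the students maximize

$$F(\pi)=R(\pi)-\Psi(\pi),\qquad \Psi(\pi)=\lambda\sum_i\mathbb E\big[w_i\,D\big(T_i(\cdot\mid X),\pi_i(\cdot\mid H_i)\big)\big].\tag{1}$$

Averaging both the policy-gradient and imitation terms over agents gives the gradient of $F/n$, so it leaves $\lambda$ unchanged. We take $D$ to be JSD or forward KL. In the latter case we consider only policies with finite loss.

The discrepancy gate of Anonymous (2026), with the exact auxiliary $q_i=\mathbb E[T_i\mid H_i]$, is

$$w_i=\exp\big(-\alpha\,\mathrm{JSD}(T_i,q_i)/\log2\big),\qquad\alpha\ge0.\tag{2}$$

Ungated imitation is $\alpha=0$. Let $j(u)$ be the JSD between a point mass and a policy giving its action probability $u$. Then $j(0)=\log2$, $j(1)=0$, and $j'(u)=-\frac12\log(1+1/u)$.

A *row* $c=(i,h)$ is an agent and an observation with probability $P_c=\Pr(H_i=h)>0$. Our general upper bounds depend on the weights only through

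$$\mu=\min_c\mu_c,\qquad \mu_c=\mathbb E[w_i\mid H_i=h].$$

Under the gate, $\mu\ge e^{-\alpha}$.

### 2.2 What the threshold measures

A *trap* is a local maximizer of $F$ that is not global. Define $\Lambda_D(n,K,\alpha)$ as the supremum of the coefficients for which some game with an optimal teacher and weights (2) has a trap.

Let $Q_{ca}(\pi)\in[0,1]$ be the expected reward of action $a$ in row $c$ when the other agents follow $\pi$. A *response* to a table $\bar Q$ with entries in $[0,1]$ is a policy maximizing $\sum_cP_c\langle\bar Q_c,\pi_c\rangle-\Psi(\pi)$. Each row can be solved separately. A policy is *stationary* if it is a response to $Q(\pi)$. Since $F$ is concave in each agent's own policy, every local maximizer is stationary. A unique stationary policy therefore excludes traps.

## 3 JSD needs a coefficient that grows with the game

Our lower bounds use a direct enlargement of the game of Anonymous (2026). A hidden bit $Z$ equals zero with probability $\rho$, and all observations are constant. Actions are pairs in $\{0,1\}\times\{1,\dots,m\}$, with $m=\lfloor K/2\rfloor$. The reward is one if every agent's first coordinate equals $Z$, and zero otherwise. The teacher gives everyone the action $(Z,U)$, where $U$ is a hidden uniform label, and earns return one. Call this game $G_\rho$. The original game has $n=2$, $m=1$, and $\rho=1/4$.

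### 3.1 Matching bounds for every team and action set

Put

$$S(n,K)=\frac{K\log(nK)}{\log(K+1)},\qquad\kappa_m=\frac{j(1/m)}{\log2}.$$

The exponent $\kappa_m$ increases from $0$ to $1$. Consider the following rule, in which each agent responds to a running average of its own action values:

$$\bar Q^0=0,\qquad\pi^t=\text{the response to }\bar Q^t,\qquad\bar Q^{t+1}=\tfrac12\big(\bar Q^t+Q(\pi^t)\big).\tag{3}$$

**Theorem 1 (The JSD threshold)** *Let $D=\mathrm{JSD}$.*

*(a) For any game, teacher, and weights with $\lambda\mu\ge8S(n,K)$, there is exactly one stationary policy $\pi^*$. It is the global maximizer, and rule (3) satisfies $F(\pi^*)-F(\pi^t)\le2(39/40)^t$.*

*(b) Under the gate, for every $0<\lambda<e^{\alpha\kappa_m}S(n,K)/41$, some $G_\rho$ has a trap. For $n=K=2$, this holds for every $0<\lambda<3/2$.*

*Consequently,*

$$\tfrac1{41}e^{\alpha\kappa_m}S(n,K)\le\Lambda_{\rm JSD}(n,K,\alpha)\le8e^\alpha S(n,K).$$

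**Proof sketch.** We cannot make $F$ concave on the whole policy space, since the penalty is flat between actions that the teacher never plays. We instead find a polytope that contains every response and does not depend on the reward. On it, the penalty has curvature of order at least $\lambda\mu(\log K)/K$ times $1/(u\log(e/u))$ at an action of probability $u$. We bound the curvature of return by second moments for probabilities above $1/(4nK)$, and by total variation below that level. This costs only a factor $\log(nK)$.

For (b), the symmetric policy that guesses zero with probability $1/n$ is unstable whenever it is stationary. As $\rho$ moves from zero to one, the optimum must jump across this policy, leaving a trap behind. Appendices A and B give the full proofs.

### 3.2 Why team size matters even with two actions

A *guessing game* has binary actions and rewards the team exactly when all agents output a hidden bit. The teacher outputs that bit. Observations may be noisy, unequal, and correlated. Let $\Lambda_{\rm guess}(n,\alpha)$ be the JSD threshold within this class.

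**Theorem 2 (The leading constant for guessing games)** *For each fixed $\alpha\ge0$, as $n\to\infty$,*

$$\Lambda_{\rm guess}(n,\alpha)=\big(2/e+o(1)\big)\log_2n.$$

**Proof sketch.** Suppose each agent takes its rare action with probability $t/n$. The interaction through return has strength about $te^{-t}$, which peaks at $1/e$. The opposing JSD curvature is about $\lambda/(2\log_2n)$. Appendix C shows that no observation structure does worse to leading order. The gate drops out because the frequent target in these rows has weight tending to one.

The traps can also be expensive.

**Proposition 3 (The return at a trap)** *Fix $\lambda>0$ and $\alpha\ge0$, and let $D=\mathrm{JSD}$. As $n\to\infty$, there are binary games $G_\rho$ in which every global maximizer has return $1-o(1)$, while a trap has return $o(1)$. Logit gradient flow on $F$, started at the pure-imitation optimum, has return $o(1)$ at all times.*

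## 4 Does another loss or weighting avoid the growth?

Forward KL removes the dependence on both $n$ and $K$.

**Theorem 4 (The forward-KL threshold)** *Let $D(T,\pi)=\mathrm{KL}(T\|\pi)$.*

*(a) For any game, teacher, and weights with $\lambda\mu\ge1$, the objective is concave in the logits. If $\lambda\mu>1$, it has exactly one stationary policy.*

*(b) Under the gate, for every $0<\lambda<e^\alpha$, all sufficiently large $K$, and every $n\ge2$, some game with an optimal teacher has a trap.*

*Consequently, $\sup_K\Lambda_{\rm KL}(n,K,\alpha)=e^\alpha$ for every $n\ge2$.*

**Proof sketch.** The logit Hessian of return is at most the Fisher information of the joint policy. Independence makes that information additive across agents, and each summand is the Hessian of an ungated forward-KL loss. For sharpness, we reward two agents when exactly one takes a special action, and let the teacher succeed using hidden information. Appendices D and E give the details.

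**The gate does not improve the worst case.** It raises the forward-KL threshold from $1$ to $e^\alpha$. For large action sets, Theorem 1 gives the same factor for JSD up to absolute constants. A large overall mean weight does not prevent this. Adding a frequent state with its own observation and constant reward pushes the mean weight toward one and leaves any trap in place. Dividing each weight by its row mean $\mu_c$, however, gives $\mu=1$ and restores both ungated upper bounds.

## 5 Below the threshold, the objective is hard to optimize

A trap obstructs local search. It could still be possible for another algorithm to find the optimum efficiently. The next result excludes this unless $\mathrm P=\mathrm{NP}$.

**Theorem 5 (Hardness with an optimal teacher)** *Fix $D,n,K,\alpha,\lambda$ as in Theorem 1(b) or Theorem 4(b). There is $\varepsilon>0$ such that approximating $\max F$ within additive error $\varepsilon$ is NP-hard for explicitly listed games with optimal teachers.*

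**Proof sketch.** A game with two optimal student policies can store a bit. We index copies of it by observations and couple them weakly along the edges of a graph. A reward bonus keeps the teacher optimal while adding the same amount to every student policy's return. The optimal value then estimates the maximum cut (Appendix E).

The two losses already differ with two agents, two actions, no gate, and $\lambda=1$. The forward-KL objective is concave in the logits, whereas the JSD objective is NP-hard to approximate.

## 6 Related work

**Privileged imitation.** Weihs et al. (2021) introduced auxiliary-based weighting of privileged supervision. Our objective, gate, and basic game come from Anonymous (2026). Their theory treats single updates and pure imitation flow. It does not characterize the local maxima of the combined objective.

**Regularized coordination.** Uniqueness of equilibrium under strong entropy regularization goes back to McKelvey & Palfrey (1995). Sun et al. (2024) prove geometric convergence in general games when the entropy coefficient exceeds twice the total number of actions. Xie et al. (2026) give a uniqueness criterion that scales with team size. These are sufficient conditions for a strongly convex regularizer, whereas JSD imitation can be flat. Appendix B.4 of *Ad-hoc teamwork from human demonstrations* (2026) analyzes forward-KL-regularized self-play in a particular two-player game, also by reducing to symmetric policies. We obtain both necessary and sufficient coefficients over all rewards and observation structures.

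**Distillation objectives.** Agarwal et al. (2024) use JSD for on-policy distillation. Strauss et al. (2026) show that its logit gradients can vanish far from the teacher, unlike those of forward KL. Our traps are local maxima in policy space, so they persist under a change of coordinates. Convexity of cross-entropy in the logits is classical and is used for policy optimization by Chen et al. (2026). Theorem 4(a) is an elementary exponential-family calculation in this spirit, which we complement with sharpness and hardness.

**Complexity and proof techniques.** Team decision problems without imitation are NP-hard (Tsitsiklis & Athans, 1985). Turning nonuniqueness into a Max-Cut gadget follows the idea of Sly (2010), and bilinear encodings of Max-Cut appear in Alon & Naor (2006). Once our curvature bound is available, convergence of rule (3) follows by the relative-smoothness argument of Lu et al. (2018), which we reproduce.

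## 7 Discussion and conclusion

The amount of supervision needed to remove every coordination trap depends on the divergence. For forward KL it is the range of the reward. For JSD it grows linearly with the action set and logarithmically with the team. A JSD coefficient that is safe for small games can therefore fail in larger ones, even with a perfect teacher and an exact auxiliary.

**Limitations.** We study one-step games with exact expectations and fixed weights. Action-dependent visitation, neural policies, and changing value-based weights are outside the analysis. The constants in Theorem 1 are not sharp, and a particular game may need far less imitation than the worst case. Finally, absence of traps does not imply high return. In the ungated games of Proposition 3, the forward-KL optimum at $\lambda=1$ also has vanishing return (Appendix C).

## A Concavity on a polytope containing all responses

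This appendix proves Theorem 1(a).

**Setup and derivatives.** Define

$$\omega(y)=(1+1/y)\log(1+y),\qquad\phi(u)=u\,\omega(1/u).$$

Both functions increase, since $\omega'(y)=(y-\log(1+y))/y^2>0$ and $\phi'(u)=(1+2u)\log(1+1/u)-1>0$. For probability vectors,

$$\mathrm{JSD}(t,u)=\log2-\tfrac12\sum_a\big[(t_a+u_a)\log(t_a+u_a)-t_a\log t_a-u_a\log u_a\big].$$

Thus $\partial\Psi/\partial\pi_{ca}=-\lambda P_c\,g_{ca}(\pi_{ca})$, where

$$g_{ca}(u)=\tfrac12\mathbb E\big[w_i\log(1+T_i(a\mid X)/u)\,\big|\,H_i=h\big].$$

Put $\bar q_{ca}=\mathbb E[w_iT_i(a\mid X)\mid H_i=h]$, so that $\sum_a\bar q_{ca}=\mu_c$. Call $a$ *supported* in row $c$ if $\bar q_{ca}>0$. In that case $g_{ca}$ is a decreasing bijection of $(0,\infty)$. Otherwise it is zero. We have

$$g_{ca}(u)\ge\tfrac12\bar q_{ca}\log(1+1/u),\qquad-g_{ca}'(u)\ge g_{ca}(u)/\phi(u).\tag{4}$$

The first inequality follows from concavity of $t\mapsto\log(1+t/u)$ on $[0,1]$. For the second, if $0<t\le1$ then

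$$-\partial_u\log(1+t/u)=\frac{\log(1+t/u)}{u\,\omega(t/u)}\ge\frac{\log(1+t/u)}{\phi(u)}.$$

**Locating the responses.** Let $\gamma_c>0$ solve $\sum_ag_{ca}^{-1}(\gamma_c)=1$, with the sum over supported actions. Set $\pi^0_{ca}=g_{ca}^{-1}(\gamma_c)$ on these actions and zero elsewhere. This policy minimizes $\Psi$.

The function $1/\log(1+1/u)=\int_0^1u^s(1+u)^{1-s}\,ds$ is concave, being an integral of geometric means, and it vanishes at zero. By (4) and Jensen's inequality,

$$\mu_c\le2\gamma_c\sum_a\frac1{\log(1+1/\pi^0_{ca})}\le\frac{2\gamma_cK}{\log(K+1)}.\tag{5}$$

Let $\mathcal C$ consist of the policies that vanish on unsupported actions and satisfy

$$|g_{ca}(\pi_{ca})-\gamma_c|\le1/\lambda$$

on supported actions. Each constraint restricts one coordinate to an interval, so $\mathcal C$ is a convex polytope. Its supported coordinates are positive.

**Lemma 6** *If $\lambda\gamma_c>1$ in every row, every response lies in $\mathcal C$.*

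*Proof.* Let $\pi$ respond to $\bar Q$. Supported actions have positive probability because $g_{ca}(0+)=\infty$. There is a multiplier $\nu_c$ with

$$\bar Q_{ca}+\lambda g_{ca}(\pi_{ca})=\nu_c\quad\text{whenever }\pi_{ca}>0.\tag{6}$$

Some supported action has $\pi_{ca}\le\pi^0_{ca}$, so $\nu_c\ge\lambda\gamma_c>1$. Unsupported actions cannot satisfy (6) and hence have probability zero. Some supported action therefore has $\pi_{ca}\ge\pi^0_{ca}$, giving $\nu_c\le\lambda\gamma_c+1$. Substituting both bounds into (6) proves the claim. ∎

**Bounding the interaction between agents.** Fix a state and suppress observations. Let $\delta_i$ be zero-sum displacements supported where $\pi_i>0$. For independent $A_i\sim\pi_i$, the scores $s_i=\delta_i(A_i)/\pi_i(A_i)$ are centered. The second derivative of this state's return along $\delta$ is $B(s,s)$, where

$$B(s,\tilde s)=\sum_{i\ne k}\mathbb E[r\,s_i\tilde s_k].$$

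Write $|s|_2^2=\sum_i\mathbb Es_i^2$ and $|s|_1=\sum_i\mathbb E|s_i|$. Let $|s|_*$ be the infimum of $|s'|_2+|s''|_1$ over decompositions $s_i=s_i'+s_i''$ into centered functions of $A_i$.

**Lemma 7** *We have $|B(s,\tilde s)|\le|s|_*|\tilde s|_*/\sqrt2$ and*

$$|B(s,s)|\le3.1\log(nK)\sum_{i,a}\frac{\delta_{ia}^2}{\phi(\pi_{ia})}.$$

*Proof.* The variable $W=\sum_{i\ne k}s_i\tilde s_k$ is centered and $|r-\frac12|\le\frac12$, so $|B(s,\tilde s)|\le\frac12\mathbb E|W|$. Independence gives

$$\mathbb EW^2=\sum_{i\ne k}\big(\mathbb Es_i^2\,\mathbb E\tilde s_k^2+\mathbb E[s_i\tilde s_i]\,\mathbb E[s_k\tilde s_k]\big)\le2|s|_2^2|\tilde s|_2^2,$$

$$\mathbb E|W|\le\sum_k\mathbb E|\tilde s_k|\;\mathbb E\Big|\sum_{i\ne k}s_i\Big|\le|\tilde s|_1\min(|s|_1,|s|_2).$$

Symmetry and bilinearity now give the first claim.

For the second, set $\tau=1/(4nK)$. Let $s_i'$ and $s_i''$ be the centered versions of $s_i\mathbf 1\{\pi_i(A_i)\ge\tau\}$ and $s_i\mathbf 1\{\pi_i(A_i)<\tau\}$. Split $\sum\delta_{ia}^2/\phi(\pi_{ia})$ accordingly as $N_1^2+N_2^2$. Monotonicity of $\omega$ gives $|s'|_2^2\le\omega(1/\tau)N_1^2$. Monotonicity of $\phi$ and Cauchy–Schwarz give

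$$|s''|_1\le2\sum_{\pi_{ia}<\tau}|\delta_{ia}|\le2\sqrt{nK\phi(\tau)}\,N_2=\sqrt{\omega(1/\tau)}\,N_2.$$

Hence $|B(s,s)|\le\sqrt2\,\omega(4nK)(N_1^2+N_2^2)$. Since $nK\ge4$, the coefficient is at most $\sqrt2\cdot\frac{17}{16}\cdot2.05\log(nK)<3.1\log(nK)$. ∎

**Uniqueness.** If $\lambda\mu\ge8S(n,K)$, then (5) gives $\lambda\gamma_c\ge4\log(nK)$. Along a segment in $\mathcal C$ with direction $\delta\ne0$, put $N^2=\sum_cP_c\sum_a\delta_{ca}^2/\phi(\pi_{ca})>0$. Equation (4) and Lemma 7 give

$$\Psi''\ge(4\log(nK)-1)N^2,\qquad|R''|\le3.1\log(nK)N^2.$$

As $\log(nK)\ge\log4$, we get $|R''|\le0.95\,\Psi''$, and so

$$\tfrac1{20}\Psi''\le-F''\le2\Psi''.\tag{7}$$

Thus $F$ is strictly concave on $\mathcal C$. Every stationary policy lies in $\mathcal C$ and, by (6), has zero derivative along it. There is therefore at most one. A global maximizer exists by compactness and is stationary.

**Convergence.** All iterates of (3) lie in $\mathcal C$. Along directions in $\mathcal C$, equation (6) identifies $\nabla\Psi(\pi^t)$ with $(P_c\bar Q^t_{ca})$. Hence

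$$\nabla F(\pi^t)=2\big(\nabla\Psi(\pi^{t+1})-\nabla\Psi(\pi^t)\big).$$

Let $\mathcal D(x,y)=\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle$ and $\mathcal D_t=\mathcal D(\pi^*,\pi^t)$. Integrating (7) gives

$$F(\pi^*)\le F(\pi^t)+\langle\nabla F(\pi^t),\pi^*-\pi^t\rangle-\tfrac1{20}\mathcal D_t,$$

$$F(\pi^{t+1})\ge F(\pi^t)+\langle\nabla F(\pi^t),\pi^{t+1}-\pi^t\rangle-2\mathcal D(\pi^{t+1},\pi^t).$$

Expanding the definitions shows that $\langle\nabla F(\pi^t),\pi^*-\pi^{t+1}\rangle=2[\mathcal D_t-\mathcal D_{t+1}-\mathcal D(\pi^{t+1},\pi^t)]$. Subtracting the two inequalities yields

$$0\le F(\pi^*)-F(\pi^{t+1})\le\tfrac{39}{20}\mathcal D_t-2\mathcal D_{t+1}.$$

Finally, $\mathcal D_0=\Psi(\pi^*)-\Psi(\pi^0)\le R(\pi^*)-R(\pi^0)\le1$. Therefore $\mathcal D_t\le(39/40)^t$, and the stated rate follows for $t\ge1$. At $t=0$ the gap is at most one, because $\pi^0$ minimizes $\Psi$. ∎

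## B Traps in the enlarged coordination game

This appendix proves Theorem 1(b).

**Reduction to one variable.** In $G_\rho$, the targets with first coordinate zero and one have weights

$$v_0=e^{-\alpha j(\rho/m)/\log2},\qquad v_1=e^{-\alpha j((1-\rho)/m)/\log2}\le e^{-\alpha\kappa_m}.$$

Let $\epsilon_i$ be agent $i$'s probability of guessing zero. With $p=1-\epsilon$, define

$$f_\rho(\epsilon)=(1-\rho)p^n+\rho\epsilon^n-n\lambda\big[(1-\rho)v_1j(p/m)+\rho v_0j(\epsilon/m)\big].$$

Convexity of $j$ and the arithmetic–geometric mean inequality give

$$F(\pi)\le\frac1n\sum_if_\rho(\epsilon_i).\tag{8}$$

For $0<\rho<1$, equality holds exactly when all $\epsilon_i$ agree and each policy is uniform within each class of actions. Thus local maximizers of $f_\rho$ give local maximizers of $F$, and the global maximizers correspond.

Put $a_0=\lambda\rho v_0/(2m)$ and $a_1=\lambda(1-\rho)v_1/(2m)$. Then

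$$f_\rho'/n=-(1-\rho)p^{n-1}+\rho\epsilon^{n-1}+a_0\log(1+m/\epsilon)-a_1\log(1+m/p),\tag{9}$$

$$f_\rho''/n=(n-1)\big[(1-\rho)p^{n-2}+\rho\epsilon^{n-2}\big]-\frac{a_0m}{\epsilon(m+\epsilon)}-\frac{a_1m}{p(m+p)}.\tag{10}$$

**A point that is never optimal.** Set $L=\omega(mn)>1$, $L_1=\log(1+mn/(n-1))$, and

$$\lambda_0=\frac{2m}e\cdot\frac{L-1}{L/(n-1)+L_1}.\tag{11}$$

Assume $\lambda<e^{\alpha\kappa_m}\lambda_0$ and $0<\rho<1$, so that $a_1<(1-\rho)\lambda_0/(2m)$. Let $V=(1-\rho)(1-1/n)^{n-1}\ge(1-\rho)/e$. If $f_\rho'(1/n)=0$, then (9) gives $a_0\log(1+mn)\le V+a_1L_1$. By (10),

$$\frac{f_\rho''(1/n)}{n^2}\ge V-\frac{a_0mn}{mn+1}-\frac{a_1}{n-1}\ge\frac{V(L-1)-a_1\big(L/(n-1)+L_1\big)}L>0.$$

Hence $1/n$ does not maximize $f_\rho$.

**Two maximizers, then a trap.** The unique maximizer is $0$ at $\rho=0$ and $1$ at $\rho=1$. Consider the set of $\rho$ with a maximizer in $[0,1/n]$ and the set with a maximizer in $[1/n,1]$. By joint continuity, both are closed. They are nonempty and cover $[0,1]$, so they share a point $\rho_*$, which lies in $(0,1)$. At $\rho_*$ there are global maximizers $\epsilon^-<1/n<\epsilon^+$.

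Take $\rho$ slightly larger than $\rho_*$. We still have $f_\rho(\epsilon^-)>f_\rho(1/n)$, so the maximum over $[0,1/n]$ is attained at a local maximizer $\hat\epsilon<1/n$. The product $\rho v_0$ increases with $\rho$, while $(1-\rho)v_1$ decreases. It follows term by term that $f_\rho-f_{\rho_*}$ is strictly increasing in $\epsilon$. Thus $f_\rho(\hat\epsilon)<f_\rho(\epsilon^+)$, and $\hat\epsilon$ gives a trap.

**The constants.** The inequality $\log(1+y)\ge2y/(2+y)$ gives $L-1\ge\frac12\log(1+mn)$. Since $(1+mn)^2\ge nK$, this is at least $\frac14\log(nK)$. Also $L\le\frac32\log(1+mn)$ and $1+mn\le(1+2m)^{n-1}$, so $L/(n-1)+L_1\le\frac52\log(K+1)$. With $m\ge K/3$, we obtain

$$\lambda_0\ge S(n,K)/(15e)>S(n,K)/41.$$

For $n=K=2$, the function $f_{1/2}$ is symmetric about $1/2$, and (10) gives $f_{1/2}''(1/2)/2=1-2\lambda v_0/3$. This is positive when $\lambda<3/2$. The preceding perturbation then applies with $\rho_*=1/2$. ∎

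## C The sharp constant and the cost of a trap

### C.1 Proof of Theorem 2

For $m=1$, equation (11) gives $\lambda_0=(2/e+o(1))\log_2n$. Appendix B therefore proves the lower bound.

**Setup.** Fix $\zeta>0$ and let $\lambda\ge(1+\zeta)(2/e)\log_2n$. We choose a small $\beta\in(0,1/2)$ depending on $\alpha$ and $\zeta$, and then let $n$ grow. All estimates are uniform over guessing games and these coefficients.

By (5), $\lambda\gamma_c-1\ge c_\alpha\log n$ for large $n$, with a constant $c_\alpha>0$. By Lemma 6, it suffices to prove strict concavity on $\mathcal C$. Fix a policy in $\mathcal C$, a direction in it, and a state. Rows with one supported action do not move. For each other agent, let $\epsilon_i\le1/2$ be the smaller action probability in its current row, and let $d_i$ be the displacement of that probability. Its penalty curvature satisfies

$$I_i:=-\lambda\sum_ag_{ca}'(\pi_{ca})\,d_i^2\ge c_\alpha(\log n)\,d_i^2/\phi(\epsilon_i).$$

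Write $I=\sum_iI_i$. Averaging $I$ over states gives $\Psi''$.

**Negligible rows.** Set $\tau=1/(n\log n)$. Agents with $\epsilon_i\ge\beta$ satisfy

$$\mathbb Es_i^2\le\frac{2d_i^2}{\epsilon_i}\le\frac{2\omega(1/\beta)}{c_\alpha\log n}I_i.$$

For agents with $\epsilon_i<\tau$, Cauchy–Schwarz gives

$$\Big(\sum_i\mathbb E|s_i|\Big)^2=\Big(2\sum_i|d_i|\Big)^2\le\frac{4n\phi(\tau)}{c_\alpha\log n}I=o(1)I.$$

The scores $s^{\circ}$ of these two groups therefore satisfy $|s^\circ|_*^2=o(1)I$.

**Penalty curvature in the remaining rows.** Call an agent *active* if $\tau\le\epsilon_i<\beta$. In its row, let $q$ be the teacher's probability of the student's less likely action. Let $g_-$ and $g_+$ be the values of $g_{ca}$ at the less and more likely actions. We have $g_+\le\frac12\log3$ and $|g_--g_+|\le2/\lambda$, so $g_-\le1$ for large $n$.

Since $g_-\ge\frac12qe^{-\alpha}\log(1/\beta)$, the probability $q$ tends uniformly to zero with $\beta$. Moreover,

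$$g_-\ge\tfrac12(1-q)e^{-\alpha j(1-q)/\log2}\log2-2/\lambda.$$

By (4), $I_i\ge\lambda g_-d_i^2/(\epsilon_i\,\omega(1/\tau))$, and $\omega(1/\tau)\sim\log n$. For small $\beta$ and large $n$, it follows that

$$I\ge\frac{1+\zeta/2}eY,\qquad Y=\sum_{i\text{ active}}\frac{d_i^2}{\epsilon_i}.\tag{12}$$

**Interaction among active agents.** Let $J$ be the number of active agents whose less likely action is correct in this state. Let $t$ be the sum of $\epsilon_i$ over the other active agents. Cauchy–Schwarz gives $(\sum_{\rm active}|d_i|)^2\le(t+J\beta)Y$. After any two active agents are removed, the rest of the team is correct with probability at most $e^{-t+2\beta}\beta^{\max(J-2,0)}$. The active scores $s^{\rm a}$ thus satisfy

$$|B(s^{\rm a},s^{\rm a})|\le e^{-t+2\beta}\beta^{\max(J-2,0)}(t+J\beta)Y\le e^{2\beta}(1/e+2\beta)Y.$$

Also $|s^{\rm a}|_*^2\le2Y=O(I)$. By Lemma 7, all terms involving $s^\circ$ contribute $o(1)I$. Using (12),

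$$B(s,s)\le\Big(\frac{e^{2\beta}(1+2e\beta)}{1+\zeta/2}+o(1)\Big)I.$$

The factor is below one for small $\beta$ and large $n$. Averaging over states gives $R''<\Psi''$ in every nonzero direction. ∎

### C.2 Proof of Proposition 3

**Choosing the game.** Take $m=1$, $t_0=\sqrt{\log n}$, and $\epsilon_0=t_0/n$. The imitation part of (9) is the decreasing function

$$\psi(\epsilon)=a_0\log(1+1/\epsilon)-a_1\log\big(1+1/(1-\epsilon)\big).$$

By continuity, choose $\rho$ with $\psi(\epsilon_0)=0$. Then $\epsilon_0$ is the pure-imitation optimum. Since the weights lie in $[e^{-\alpha},1]$, both $\rho$ and $a_0$ have order $1/\log n$.

**A local maximum with low return.** For large $n$, equation (9) gives $f_\rho'(\epsilon_0)<0$ and

$$f_\rho'(\epsilon_0/2)/n\ge a_0\log(3/2)-e^{-t_0/4}>0.$$

So there is a local maximizer in $(\epsilon_0/2,\epsilon_0)$. Logit gradient flow from $\epsilon_0$ remains symmetric and cannot leave $[\epsilon_0/2,\epsilon_0]$. Throughout this interval, return is at most $e^{-t_0/2}+\rho=o(1)$.

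**The global maximum.** The policy $\epsilon=0$ has return $1-\rho$. On $(0,\epsilon_0]$ we have $\psi(\epsilon)\le a_0\log(\epsilon_0/\epsilon)+O(\epsilon_0)$. The penalty at $\epsilon=0$ therefore exceeds $\min\Psi$ by

$$n\int_0^{\epsilon_0}\psi(\epsilon)\,d\epsilon\le a_0t_0+O(t_0^2/n)=o(1).$$

Comparison with this policy shows that every global maximizer has return $1-o(1)$. ∎

**Comparison with forward KL.** At $\alpha=0$ and $\lambda=1$, the forward-KL maximizer has penalty within one of the minimum. Pinsker's inequality gives $\sum_i(\epsilon_i-\rho)^2\le1/2$, so $\sum_i\epsilon_i\ge n\rho-\sqrt{n/2}\to\infty$. Its return is at most $\exp(-\sum_i\epsilon_i)+\rho=o(1)$.

## D Forward KL

**Proof of Theorem 4(a).** Move the logits along a direction $\xi$. In a fixed state, put $W=\sum_i(\xi_i(A_i)-\mathbb E\xi_i(A_i))$. The second derivative of return is

$$\mathbb E\big[r(W^2-\mathbb EW^2)\big]\le\mathbb EW^2=\sum_i\operatorname{Var}\xi_i(A_i).$$

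The second derivative of $\mathrm{KL}(T_i\|\pi_i)$ is $\operatorname{Var}\xi_i(A_i)$, whatever the teacher. Hence

$$F''\le\sum_cP_c(1-\lambda\mu_c)\operatorname{Var}_{\pi_c}(\xi_c),\tag{13}$$

which proves concavity.

Now let $\lambda\mu>1$. A stationary policy is positive on actions with $\bar q_{ca}>0$, and satisfies $Q_{ca}+\lambda\bar q_{ca}/\pi_{ca}=\nu_c$ wherever it is positive. Averaging under $\pi_c$ gives $\nu_c\ge\lambda\mu_c>1$, so unsupported actions have probability zero. All stationary policies are therefore critical points in the logits of the supported actions. There (13) gives strict concavity modulo row shifts, so there is at most one. A maximizer exists because $F$ is upper semicontinuous on a compact set. ∎

**A game with two maximizers.** Fix a coefficient $0<\lambda'<e^\alpha$. Agents 1 and 2 have $K$ actions, one of them marked. Any other agent has a single action. Observations are constant. The teacher's actions for agents 1 and 2 are independent, uniform, and part of the hidden state. The reward is one if exactly one of these agents takes the marked action, or if both match the teacher. Otherwise it is zero. The teacher is optimal.

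Both agents have the constant weight $w=e^{-\alpha j(1/K)/\log2}$. Maximizers are uniform over the unmarked actions. Let $p_i$ be the probability of the marked action, $q=1/K$, and $b=\lambda'w/(1-K^{-2})$. Up to an additive constant and a positive factor, the objective is

$$p_1+p_2-2p_1p_2+b\sum_{i=1}^2\big[q\log p_i+(1-q)\log(1-p_i)\big].$$

Since $b\to\lambda'e^{-\alpha}$, there is $b_0<1$ with $b\le b_0$ for all large $K$. A stationary point with $p_1=p_2=p$ satisfies

$$(1-2p)(1-p)=b(1-q/p).$$

This forces $(1-b_0)/3\le p\le1/2$. Stationarity also gives

$$\frac{b(1-q)}{(1-p)^2}=\frac{1-2p+bq/p}{1-p}\le1+\frac{2q}p.$$

The second derivative in direction $(1,-1)$ is therefore

$$4-2b\Big(\frac q{p^2}+\frac{1-q}{(1-p)^2}\Big)\ge2-\frac{2q}{p^2}-\frac{4q}p>0$$

for large $K$. No maximizer has $p_1=p_2$, and by symmetry there are maximizers on both sides of that line. On the set of maximizers, $p_2$ is the unique best response to $p_1$, which is strictly decreasing in $p_1$. Appendix E turns this game into a trap.

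## E From two maximizers to traps and hardness

**Setup.** Given $\lambda$ in either range of Theorem 5, choose a slightly larger $\lambda'$ in the same range, with $\theta=\lambda/\lambda'$ rational. Let $G$ be the game with tied maximizers at coefficient $\lambda'$: the game $G_{\rho_*}$ for JSD, or the game of Appendix D for forward KL. Write $F_G$ for its objective, $F^*$ for its maximum, and $M$ for its compact set of maximizers. Every auxiliary $q_i$ in $G$ has full support.

For JSD put $(y_1,y_2)=(\epsilon_1,\epsilon_2)$. For forward KL put $(y_1,y_2)=(p_1,1-p_2)$. In both cases $y_i$ is agent $i$'s probability of an action set $U_i$. On $M$, the statistic $y_1$ is nonconstant and $y_2$ is a strictly increasing function of it. Thus some $\pi^+,\pi^-\in M$ simultaneously maximize and minimize both statistics. Let $\Delta_i=y_i(\pi^+)-y_i(\pi^-)>0$.

**Changing the reward while keeping the teacher optimal.** Let $\nu$ be a distribution on a finite set of labels. Put $\underline q=\min_a\prod_iq_i(a_i)$, and take a rational $0<\eta<\underline q/2$. Build a game as follows.

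- With probability $\theta$, draw $u\sim\nu$, show it to every agent, and play $G$.
- Otherwise, jointly draw labels $u_1,\dots,u_n$, each with marginal $\nu$, and a function $\chi$ from joint actions to $[0,1]$. Show $u_i$ to agent $i$. Independently draw hidden teacher actions $A_i^*\sim q_i$, and pay

$$r(a)=\frac{\underline q}2\cdot\frac{\mathbf 1\{a=A^*\}}{\prod_iq_i(A_i^*)}+\eta\chi(a).$$

Agents see only their labels. The matching bonus lies between $\underline q/2$ and $1/2$, so the teacher is optimal and rewards lie in $[0,1]$. The expected bonus is $\underline q/2$ for every student policy. In each row, the teacher's action still has law $q_i$, so the auxiliary, gate, and imitation loss are those of $G$. Writing $\pi^u$ for the policies used at label $u$,

$$F(\pi)=\theta\,\mathbb E_{u\sim\nu}F_G(\pi^u)+(1-\theta)\big(\underline q/2+\eta\,\mathbb E\chi\big).\tag{14}$$

**Proof of Theorem 4(b).** Use one label and $\chi(a)=\frac12(\mathbf 1\{a_1\in U_1\}+\mathbf 1\{a_2\in U_2\})$. Up to a constant, (14) is $\theta F_G$ plus a positive multiple of $\eta(p_1-p_2)$. The maximum of $F_G$ on $\{p_1=p_2\}$ is below $F^*$. For small $\eta$, the maximum of $F$ on $\{p_1\le p_2\}$ is therefore attained at a point with $p_1<p_2$, which is a local maximizer. Any point of $M$ with $p_1>p_2$ has a larger value, so this local maximizer is a trap. ∎

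**Proof of Theorem 5.** Håstad (2001) proves that it is NP-hard to approximate the value of Max-Cut within any constant ratio greater than $16/17$. The maximum fraction $\mathrm{mc}$ of edges in a cut is at least $1/2$, so estimating it within $1/100$ is NP-hard.

Given a graph, use labels $(v,\sigma)$ with $v$ a vertex and $\sigma=\pm1$. Under $\nu$, vertices have probability proportional to degree and signs are uniform. In the second branch, draw a uniform edge. Choose $v_1,v_2$ independently and uniformly from its endpoints, together with independent uniform signs $\sigma_1,\sigma_2$. Agent 2 sees $(v_2,\sigma_2)$, and all others see $(v_1,\sigma_1)$. Put $J=1$ if $v_1=v_2$ and $J=-1$ otherwise, and set

$$\chi(a)=\tfrac12\big(1+J\sigma_1\sigma_2\mathbf 1\{a_1\in U_1,\ a_2\in U_2\}\big).$$

Since $n$ and $K$ are fixed, this game has polynomial size. With $x_i(v)=\frac12[y_i(\pi^{v,+})-y_i(\pi^{v,-})]$,

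$$\mathbb E\chi=\tfrac12+\tfrac18\,\mathbb E_{\text{edge }vv'}\big[(x_1(v)-x_1(v'))(x_2(v)-x_2(v'))\big].$$

Suppose first that every $\pi^u$ lies in $M$, so $|x_i(v)|\le\Delta_i/2$. A convex function on a cube attains its maximum at a vertex, which gives $\mathbb E(x_i(v)-x_i(v'))^2\le\Delta_i^2\,\mathrm{mc}$. By Cauchy–Schwarz,

$$\mathbb E\chi\le\tfrac12+\tfrac18\Delta_1\Delta_2\,\mathrm{mc}.$$

Equality is attained by using $(\pi^{v,+},\pi^{v,-})=(\pi^+,\pi^-)$ on one side of a maximum cut and the reversed pair on the other.

For a general policy $\pi$ in $G$, let $\operatorname{dist}(\pi)$ be the $\ell_1$ distance from $(y_1,y_2)(\pi)$ to $(y_1,y_2)(M)$. By compactness and upper semicontinuity, for each $\xi>0$ there is $C$ such that

$$\operatorname{dist}(\pi)\le\xi+C\big(F^*-F_G(\pi)\big).$$

Replacing every $\pi^u$ by a nearest point of $M$ changes $\mathbb E\chi$ by at most $\mathbb E_\nu\operatorname{dist}(\pi^u)$. Choose $\eta$ with $(1-\theta)\eta C\le\theta$. Equation (14) then gives

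$$\max F=\theta F^*+(1-\theta)\Big[\frac{\underline q}2+\eta\Big(\frac12+\frac{\Delta_1\Delta_2}8\,\mathrm{mc}+\xi'\Big)\Big]\quad\text{for some }0\le\xi'\le\xi.$$

Take $\xi=\Delta_1\Delta_2/2000$. None of $\theta,F^*,\underline q,\eta,\Delta_1,\Delta_2$ depends on the graph. An estimate of $\max F$ to a sufficiently small constant accuracy therefore determines $\mathrm{mc}$ within $1/100$, using only fixed rational approximations of these constants.

If $\rho_*$ is irrational, replace it in the construction by a fixed nearby rational. Identity (14) still holds, and its right side changes by an arbitrarily small amount, uniformly over graphs and policies. The reduction thus produces games with rational data. ∎
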